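\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\WS}{W^{\mathrm{SEVI}}}
\newcommand{\WL}{W^{\mathrm{LEVI}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Random Utility Models with Logit Binary Choices:\\ Welfare Bounds from the Smallest and Largest\\ Extreme Value Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random utility models built on the largest (LEVI) and the smallest (SEVI) extreme value Type I distributions agree on binary choices and disagree on larger menus. Infinitely many other models have the same logit binary choices. How far from these two can the others be? For welfare, we show that the answer is a universal constant. In every additive random utility model with mean-zero random components and logit binary choices, the expected maximum utility lies within $\log\pi$ of the interval between its SEVI and LEVI values. This holds for any number of alternatives, any systematic utilities, and any dependence among the random components. With independent components the constant falls to $\log(\pi/2)$. If they are also infinitely divisible it falls to zero, and the interval is exactly the identified set. None of the three constants can be reduced at the lower end.

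We also characterize SEVI. Among all iid models with logit binary choices, with no restriction on shape, it is the unique one whose gains from adding equally attractive alternatives are asymptotically smallest. Finally, we prove that SEVI choice probabilities majorize LEVI choice probabilities on every menu, and that a continuum of binary-logit models lies between them in this order.
\end{abstract}

\section{Introduction}

Much of the appeal of a random utility model (RUM) is that it can be estimated on one menu and used on another. The conditional logit of McFadden (1973) does this by assuming that the random components are iid with the largest extreme value Type I (LEVI) distribution. Carson, Sun and Sun (2024), hereafter CSS, show how much depends on that assumption. They study its mirror image, the smallest extreme value Type I (SEVI) distribution. The two give the same logit formula for every binary choice, yet they imply different market shares and compensating variations once a third alternative is present. SEVI has the higher likelihood in each of the six datasets that CSS examine.

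Consider a firm that has learned everything there is to learn from binary choices. It has offered each pair of its products at all price differences and found that the logit formula fits exactly. Suppose the products are equally attractive on average. What is it worth to a consumer to choose among $J$ of them instead of being assigned one? For $J=2$ the answer is $\log 2$ units of utility in every model that fits the data. For $J=5$, LEVI gives $1.61$ and SEVI gives $1.27$. As $J$ grows, LEVI gives $\log J$, while SEVI gives $\log\log J+\gamma+o(1)$, where $\gamma$ is Euler's constant.

Since a change of sign turns $\log J$ into $\log\log J$, the firm may fear that a third distribution, or some dependence among the random components, would give a very different answer again. Reporting both LEVI and SEVI would then be a weak check of robustness. CSS propose the two distributions as the representatives of right and left skewness. The question behind that proposal is whether they are merely two tractable examples or whether they mark the limits of what binary logit allows.

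We show that for welfare they mark the limits, up to a constant that we determine. Call an additive RUM with mean-zero random components \emph{binary logit} if the choice from every pair follows the logit formula at all values of the systematic utilities. Let $W(v)$ be its surplus, the expected maximum utility when the systematic utilities are $v\in\R^J$. There are three main findings.

First, for every $J$ and $v$,
\[
\WS(v)-c\;\le\;W(v)\;\le\;\WL(v)+c,
\]
where $c$ depends only on what is assumed about the random components:
\begin{center}
\begin{tabular}{ll}\hline
Random components & Smallest valid $c$\\\hline
Arbitrarily dependent & $\log\pi\approx1.145$\\
Independent & $\log(\pi/2)\approx0.452$\\
Independent and infinitely divisible & $0$\\\hline
\end{tabular}
\end{center}
Each constant is approached at the lower end on large menus of equally attractive alternatives. Thus binary logit alone forces the gains from variety on such menus to be unbounded, and SEVI has the slowest possible rate of growth.

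Second, LEVI is known to be the only iid binary-logit model with independence of irrelevant alternatives (IIA). We give SEVI a characterization of its own. Fix any other distribution whose iid model is binary logit. On all sufficiently large menus of equally attractive alternatives, its surplus exceeds the SEVI surplus by an amount bounded away from zero.

Third, CSS find in simulations that SEVI shifts probability toward the alternatives with the highest systematic utility, and that a logit fitted to SEVI data overstates the preference parameters. We prove the first pattern for every menu and for a continuum of models between LEVI and SEVI. The second follows whenever the logit estimator is consistent up to scale.

The paper proceeds as follows. Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the model. Sections \ref{sec:bounds}, \ref{sec:char} and \ref{sec:shares} present the three findings in turn. Section \ref{sec:ext} treats random coefficients and dynamic choice, and Section \ref{sec:conc} concludes. The proofs are collected in the appendix.

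\section{Literature Review: from Pairs to Larger Menus}\label{sec:lit}

The gap between binary and multinomial choice has been known since Yellott (1977). He showed that among iid models the choice axiom of Luce (1959) singles out LEVI once there are three alternatives, and that paired comparisons do not. Anderson and de Palma (1999) introduced the SEVI model as the reverse multinomial logit and obtained its choice probabilities in closed form; see also Misra (2005). CSS develop its estimation, surplus function and empirical performance. These papers on SEVI compare particular models. We know of no earlier result that places all binary-logit models relative to LEVI and SEVI.

A second line of work questions the large gains from variety in logit models (Petrin, 2002). Ackerberg and Rysman (2005) let mean utility depend on the number of products, and Berry and Pakes (2007) remove the idiosyncratic component. Our lower bound shows how much of those gains can be removed while keeping the logit predictions for pairs.

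A third line bounds the surplus under other kinds of partial knowledge. Known marginal distributions give upper bounds (Lai and Robbins, 1976; Meilijson and N\'adas, 1979; Natarajan, Song and Teo, 2009), and we use two elementary inequalities from that literature. Adding pairwise independence gives lower bounds up to a constant factor for nonnegative variables (Kontorovich, 2023). Christensen and Connault (2023) and M\"uller, Melo and Schlotter (2023) work in a neighborhood of a reference distribution. Scheid et al.\ (2026) study inference on the identified sets for choice probabilities on unobserved menus. In our problem neither the marginals nor a reference distribution is given. Only the laws of pairwise differences are known.

Several of our tools come from probability and complex analysis. Berman (1984) deduced the unboundedness of a stochastic process from information on its increments, using local times. A doubly logarithmic lower bound, up to a constant factor, is known for the maxima of jointly $1$-stable variables (Ledoux and Talagrand, 1991, Chapter 5). Outer functions and logarithmic integrals are the classical tools for studying a one-sided signal through the modulus of its Fourier transform (Garnett, 1981). In the language of signal processing, SEVI plays the role of the minimum-phase solution. Our extremal examples use signed L\'evy measures, as in the theory of quasi-infinitely divisible laws (Lindner, Pan and Sato, 2018).

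\section{The Model: Binary Logit and the Surplus Function}\label{sec:model}

\subsection{Binary-logit RUMs}

Alternative $j\in\{1,\dots,J\}$ has utility $U_j=v_j+\varepsilon_j$. The law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_J)$ does not depend on $v$, and each $\varepsilon_j$ is integrable with mean zero. The model is \emph{binary logit} if
\[
\Pr(U_j>U_k)=\frac{e^{v_j}}{e^{v_j}+e^{v_k}}\qquad\text{for all } j\ne k\text{ and all } v\in\R^J .
\]
Equivalently, each difference $\varepsilon_j-\varepsilon_k$ is standard logistic, with characteristic function
\[
\ell(s)=\frac{\pi s}{\sinh\pi s}=|\Gamma(1+is)|^2 .
\]
The surplus function is $W(v)=E\max_j(v_j+\varepsilon_j)$. CSS subtract $E\max_j\varepsilon_j$ from it. We center the random components instead, so that menus of different sizes can be compared. With quasilinear utility, $W(v)-v_1$ divided by the marginal utility of income is the mean willingness to pay for the whole menu in place of alternative $1$.

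Let $T$ be standard exponential. The centered SEVI and LEVI variables are $S=\log T+\gamma$ and $G=-S$. Their iid models have surplus functions
\[
\WL(v)=\log\sum_{j=1}^Je^{v_j},\qquad
\WS(v)=\sum_{\varnothing\ne I\subseteq\{1,\dots,J\}}(-1)^{|I|}\log\sum_{j\in I}e^{-v_j};
\]
see Proposition 3 of CSS. At the zero vector $0_J$,
\begin{equation}\label{eq:rates}
\WL(0_J)=\log J,\qquad \WS(0_J)=\log\log J+\gamma+o(1).
\end{equation}
All binary-logit models have the same surplus when $J\le2$, so we take $J\ge3$ from now on.

\subsection{Three Classes of Models}

The class $\mathrm{all}$ contains every binary-logit model, whatever the dependence among its random components.

The class $\mathrm{ind}$ contains those with independent components. These are automatically identically distributed. Their characteristic functions satisfy $\varphi_j\overline{\varphi_k}=\ell>0$ for $j\neq k$, and comparison with a third alternative gives $\varphi_j=\varphi_k$. The class therefore consists of the iid models whose distribution lies in
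\[
\cL=\{F:\ F\text{ has mean zero and its characteristic function satisfies }|\varphi|^2=\ell\}.
\]
We write $W^F$ for the corresponding surplus, and $X\in\cL$ when the law of $X$ is in $\cL$. Binary choices reveal the modulus of $\varphi$, but not its phase.

The class $\mathrm{div}$ contains the iid models with $F\in\cL$ infinitely divisible. This is the natural class when the random component aggregates many independent omitted attributes, each individually negligible, because all limits of such sums are infinitely divisible. LEVI belongs to it, with upward jumps of size $x$ arriving at the rate
\[
n(x)=\frac{1}{x(e^x-1)},\qquad x>0 .
\]
By uniqueness of the L\'evy--Khintchine representation (Sato, 1999), the members of the class are exactly the laws $F_\alpha$ given by
\begin{equation}\label{eq:LK}
\log\varphi(s)=\int_0^\infty\Big[\alpha(x)(e^{isx}-1-isx)+(1-\alpha(x))(e^{-isx}-1+isx)\Big]n(x)\,dx
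\end{equation}
for measurable $\alpha:(0,\infty)\to[0,1]$. Here $\alpha(x)$ is the fraction of private signals of size $x$ that are favorable. LEVI is $\alpha\equiv1$ and SEVI is $\alpha\equiv0$.

\section{Bounds on the Surplus Function}\label{sec:bounds}

\subsection{The Identified Set}

For each class $\mathcal C$, let $\cW_{\mathcal C}(v)$ be the set of values of $W(v)$ over the models in $\mathcal C$.

\begin{theorem}\label{thm:main}
Let $c_{\mathrm{all}}=\log\pi$, $c_{\mathrm{ind}}=\log(\pi/2)$ and $c_{\mathrm{div}}=0$. For each of the three classes $\mathcal C$, every $J\ge3$ and every $v\in\R^J$,
\[
\big[\WS(v),\,\WL(v)\big]\;\subseteq\;\cW_{\mathcal C}(v)\;\subseteq\;\big[\WS(v)-c_{\mathcal C},\,\WL(v)+c_{\mathcal C}\big].
\]
No smaller constant is valid, because
\begin{equation}\label{eq:sharp}
\lim_{J\to\infty}\big[\WS(0_J)-\inf\cW_{\mathcal C}(0_J)\big]=c_{\mathcal C}.
\end{equation}
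In the class $\mathrm{div}$, at any given $v$, the lower endpoint is attained only by SEVI and the upper endpoint only by LEVI.
\end{theorem}

\begin{remark}
By \eqref{eq:rates}, the interval $[\WS(0_J),\WL(0_J)]$ has length asymptotic to $\log J$. All other distributions and all forms of dependence together extend it by a bounded amount. At the lower end, dropping independence is worth exactly $\log2$ in the limit.
\end{remark}

\begin{remark}
Optimality in \eqref{eq:sharp} comes from the lower end. For the classes $\mathrm{all}$ and $\mathrm{ind}$ we do not determine the best constant for the upper end taken separately. For $\mathrm{all}$ the proof gives $W\le\WL+1$.
\end{remark}

The theorem rests on four propositions, which we describe next.

\subsection{Arbitrary Dependence}

The log-sum equals the maximum of $\sum_jp_j[v_j+\log(1/p_j)]$ over share vectors $p$. Binary choices guarantee a lower bound of the same form, in which $\log(1/p)$ is replaced by
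\[
B(p)=\frac1\pi\int_0^\infty\frac{-\log\big(p+(1-p)\ell(s)\big)}{s^2}\,ds,\qquad 0<p\le1 .
\]

\begin{proposition}\label{prop:dep}
Let $U_1,\dots,U_J$ be integrable with means $v_1,\dots,v_J$, and suppose that $|Ee^{is(U_j-U_k)}|\le\ell(s)$ for all $s\in\R$ and $j\ne k$. Then, for all positive $p_1,\dots,p_J$ summing to one,
\begin{equation}\label{eq:share}
E\max_jU_j\ \ge\ \sum_{j=1}^Jp_j\,[v_j+B(p_j)].
\end{equation}
Moreover, $E\max_jU_j\ge\WS(v)-\log\pi$.
\end{proposition}

\subsection{Independent Components}

Under independence the comparison can be made one alternative at a time. For an integrable $X$, let $\Pi_X(t)=E(X-t)_+$. This is the option value of $X$ to an agent who already has utility $t$.

\begin{proposition}\label{prop:ind}
Let $X\in\cL$ and $c=\log(\pi/2)$. Then
\[
\Pi_{S-c}(t)\ \le\ \Pi_X(t)\ \le\ \Pi_{G+c}(t)\qquad\text{for all }t\in\R .
\]
\end{proposition}

In other words, every distribution with logistic differences lies between a shifted SEVI and a shifted LEVI in the increasing convex order.

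\subsection{Infinitely Divisible Components}

In the class $\mathrm{div}$, the intuition of CSS about skewness becomes a monotone comparison. Turning unfavorable signals into favorable ones of the same size, while holding the mean fixed, changes no binary choice and raises the value of every larger menu.

\begin{proposition}\label{prop:div}
Let $J\ge3$ and $v\in\R^J$. If $\alpha\le\alpha'$, then $W^{F_\alpha}(v)\le W^{F_{\alpha'}}(v)$. The inequality is strict unless $\alpha=\alpha'$ almost everywhere.
\end{proposition}

The reason is an identity. Let $M(u)=\max_ju_j$, let $u_{(1)}\ge\dots\ge u_{(J)}$ be the ordered coordinates of $u$, and let $e_j$ be the $j$-th unit vector. For $x>0$,
\begin{equation}\label{eq:flip}
\sum_{j=1}^J\big[M(u+xe_j)-M(u-xe_j)\big]-2x=\sum_{r=3}^J\big(x-u_{(1)}+u_{(r)}\big)_+ .
\end{equation}
Indeed, with $d=u_{(1)}-u_{(2)}$, the best alternative contributes $x+\min(x,d)$ and the second best contributes $(x-d)_+$, for a total of $2x$. Skewness therefore acts only through alternatives ranked third or lower, which explains why binary choices cannot detect it.

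\subsection{Models below SEVI}

Proposition \ref{prop:div} might suggest that SEVI is an exact lower bound in general. The next result shows that it is not.

\begin{proposition}\label{prop:sharp}
As $J\to\infty$,
\[
\inf\cW_{\mathrm{ind}}(0_J)\le\log\log J+\gamma-\log(\pi/2)+o(1),\qquad
\inf\cW_{\mathrm{all}}(0_J)\le\log\log J+\gamma-\log\pi+o(1).
\]
\end{proposition}

The construction adds to the SEVI jump rate an oscillation of frequency $N$. This pulls the relevant upper quantiles down to about $\log N+\gamma$, at the cost of a tiny departure from binary logit. The departure can be removed exactly by a correction of size about $e^{-\pi N/2}$ to the marginal law, or of size about $e^{-\pi N}$ to the joint law of a pair. Keeping the correction below $1/J$ gives the two constants.

\section{A Characterization of the SEVI Model}\label{sec:char}

The distributions in Proposition \ref{prop:sharp} change with $J$. If one distribution must serve for menus of all sizes, none falls below SEVI in the limit, and no other matches it.

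\begin{theorem}\label{thm:char}
For every $F\in\cL$, the limit
\[
\Delta(F)=\lim_{J\to\infty}\big[W^F(0_J)-\WS(0_J)\big]
\]
exists in $[0,\infty]$. It is zero if and only if $F$ is the centered SEVI distribution.
\end{theorem}

\begin{remark}
No unimodality, infinite divisibility or tail regularity is assumed. Binary logit itself supplies the regularity. It makes $\Pi_X$ analytic in a strip of width $\pi$, which limits how quickly $\Pi_X$ can decay. The proof shows that $-e^{-t}\log\Pi_X(t)$ always converges as $t\to\infty$, and that SEVI alone attains the largest possible limit, $e^{-\gamma}$.
\end{remark}

A researcher who accepts binary logit and independence thus has a reason to use SEVI that does not depend on a belief about skewness. It gives the most conservative valuation of variety in the large-menu limit.

\section{Choice Probabilities and the QMLE}\label{sec:shares}

Let $T_1,T_2,\dots$ be iid standard exponential. For a sequence of signs $\sigma\in\{-1,1\}^{\mathbb N}$, put
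\[
X^\sigma=\sum_{k=1}^\infty\sigma_k\frac{T_k-1}{k}.
\]
Since $\ell(s)=\prod_k(1+s^2/k^2)^{-1}$, every $X^\sigma$ is in $\cL$. By the product formula for the gamma function, all plus signs give LEVI and all minus signs give SEVI. We may regard $T_k$ as an omitted attribute with weight $1/k$ that is desirable or undesirable according to its sign. Let $P^\sigma_j(v)$ be the choice probabilities of the iid model.

\begin{theorem}\label{thm:major}
Let $J\ge3$, $v_1\ge\dots\ge v_J$, and $\sigma_k\le\sigma_k'$ for all $k$. Then, for $1\le q<J$,
\[
\sum_{j=1}^qP_j^{\sigma}(v)\ \ge\ \sum_{j=1}^qP_j^{\sigma'}(v),
\]
with strict inequality if $\sigma\ne\sigma'$ and $v_1>v_J$. In particular, for every $\sigma$,
\[
\sum_{j=1}^qP_j^{\mathrm{LEVI}}(v)\ \le\ \sum_{j=1}^qP_j^{\sigma}(v)\ \le\ \sum_{j=1}^qP_j^{\mathrm{SEVI}}(v).
\]
\end{theorem}

\begin{remark}
Shares in an iid model are ordered as the systematic utilities are, so this is a majorization. On every menu, SEVI gives at least as large a share to the leader as LEVI does, and at most as large a share to the weakest alternative. It also gives weakly higher concentration ratios, Herfindahl--Hirschman index and Gini coefficient.
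\end{remark}

\begin{remark}
The theorem signs the bias of the logit quasi-maximum likelihood estimator (QMLE). Suppose $J\ge3$ and the random components are iid copies of $X^\sigma$ with at least one minus sign. Let the vector $V$ of systematic utilities be linear in the true parameter $\beta_0$, integrable, independent of $\varepsilon$, and have unequal coordinates with positive probability. If $Y$ is the choice, the expected logit log-likelihood at $\delta\beta_0$ is $E[\delta V_Y-\log\sum_je^{\delta V_j}]$. It is concave in $\delta$, and its derivative at $\delta=1$ is
\[
E\sum_jV_j\big[P^\sigma_j(V)-P_j^{\mathrm{LEVI}}(V)\big].
\]
This is positive by Theorem \ref{thm:major} and summation by parts. Hence, if the pseudo-true parameter is an interior point of the form $\delta\beta_0$, as in Proposition 4 of CSS, then $\delta>1$.
\end{remark}

\section{Some Extensions}\label{sec:ext}

\subsection{Random Coefficients}

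Suppose that $V$ is random and integrable, and that the model belongs to the class $\mathcal C$ conditionally on $V$. Theorem \ref{thm:main} then places the mean surplus between $E\WS(V)-c_{\mathcal C}$ and $E\WL(V)+c_{\mathcal C}$. The law of $\varepsilon$ may also vary with a latent type, as in the mixed LEVI-SEVI model of CSS.

A lower bound holds under less. Take any integrable utilities whose pairwise differences have the same laws as in some mixed logit with unit scale. Each difference is then distributed as a logistic variable plus an independent term, so Proposition \ref{prop:dep} applies and gives $E\max_jU_j\ge\WS(EU)-\log\pi$. If mean utilities stay bounded below as products are added, the surplus is at least $\log\log J-O(1)$.

\subsection{Dynamic Choice}

Consider a stationary dynamic discrete choice model with finitely many states and actions and discount factor $\beta<1$. Let the shock vectors be iid over time, independent of the state transitions, and drawn from a model in $\mathcal C$. The Bellman operator applies $W$ to flow utilities plus discounted continuation values. It is monotone, and it turns an added constant $a$ into $\beta a$. Iterating Theorem \ref{thm:main} shows that, for given flow utilities and transitions, the ex ante value in every state is within $c_{\mathcal C}/(1-\beta)$ of the interval between its SEVI and LEVI values.

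\section{Conclusions and Further Research Directions}\label{sec:conc}

Given the systematic utilities, the LEVI and SEVI surplus functions describe what logit binary choices leave undetermined about the value of a menu. The description is exact for independent, infinitely divisible components. Otherwise it is accurate up to a constant that does not grow with the menu. Both functions have closed forms, so reporting the pair is a sensitivity analysis over an infinite-dimensional class of models.

Three questions remain open. The first is the best constant at the upper end. The second is the identified set for choice probabilities, since Theorem \ref{thm:major} covers only the family $X^\sigma$. The third is how the bounds widen when binary choices are observed with sampling error and over a bounded range of utility differences.

\section{Appendix of Proofs}

\subsection*{Preliminaries}

\emph{The class $\cL$.} If $X\in\cL$, then $-X\in\cL$. Let $X'$ be an independent copy of $X$. Since $X-X'$ is logistic, $X$ has variance $\pi^2/6$ and $Ee^{\lambda X}<\infty$ for $|\lambda|<1$. Its characteristic function decays exponentially, so it has a real-analytic density $f$, which is positive almost everywhere. The density of $X-X'$ at zero is $\int f^2=1/4$. By Jensen's inequality,
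\begin{equation}\label{eq:logistic}
\Pi_X(t)\le E(X-X'-t)_+=\log(1+e^{-t})\le e^{-t}.
\end{equation}

\emph{Tail means.} For an integrable $X$ with a continuous distribution and $\delta\in(0,1)$, let $m_X(\delta)$ be the mean of $X$ conditional on its top $\delta$ fraction. Then $E[X1_A]\le\delta m_X(\delta)$ whenever $\Pr(A)=\delta$, and
\begin{equation}\label{eq:dual}
m_X(\delta)=\min_t\{t+\Pi_X(t)/\delta\},\qquad \Pi_X(t)=\sup_\delta\,\delta\,[m_X(\delta)-t].
\end{equation}
Write $E_1(L)=\int_L^\infty e^{-y}y^{-1}dy\le e^{-L}/L$. For $L>0$ we have $\Pi_S(\gamma+\log L)=E_1(L)$ and, since $T$ is memoryless,
\begin{equation}\label{eq:mS}
m_S(e^{-L})=\gamma+\log L+e^LE_1(L)=\gamma+E\log(L+T)\le\gamma+\log(1+L).
\end{equation}

\emph{Bounded analytic functions.} A bounded analytic function $H$ on $\re z>0$ has boundary values almost everywhere, and
\begin{equation}\label{eq:poisson}
\log|H(x)|\le\frac1\pi\int_{\R}\frac{x\log|H(is)|}{x^2+s^2}\,ds,\qquad x>0
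\end{equation}
(Garnett, 1981, Chapter II). We also use the theorem of Ahlfors and Heins (1949) in the following form. If such an $H$ is not identically zero, there is $\kappa\in[0,\infty)$ such that $r^{-1}\log|H(r)|\to-\kappa$ as $r\to\infty$ outside a set $\mathcal E\subset[1,\infty)$ with $\int_{\mathcal E}dr/r<\infty$.

\emph{Two integrals.} Let $A(u)=\log(\sinh u/u)$. For $\Lambda>0$,
\begin{equation}\label{eq:ident}
\int_0^\infty\frac{A(u)-(u-\Lambda)_+}{u^2}\,du=\log\Lambda+\gamma-\log\pi,\qquad
\int_\Lambda^\infty e^{\Lambda-u}\,\frac{\Lambda\,du}{u^2}\le\frac1{\Lambda+1}.
\end{equation}
For the first, $A'(u)/u=\sum_{k\ge1}2/(u^2+k^2\pi^2)$. Integration by parts gives
\[
\int_0^{\pi y}\frac{A(u)}{u^2}\,du=-\frac{A(\pi y)}{\pi y}+\sum_{k\le y}\frac1k+\frac1y\sum_{k\ge1}g(k/y),\qquad
g(x)=\frac{\frac2\pi\arctan\frac1x-1\{x\le1\}}{x}.
\]
The function $g$ is bounded, piecewise continuous and $O(x^{-2})$, and the substitution $x\mapsto1/x$ shows that $\int_0^\infty g=0$. The right side is therefore $\log y+\gamma-1+o(1)$. Now subtract $\int_0^{\pi y}(u-\Lambda)_+u^{-2}du=\log(\pi y/\Lambda)-1+o(1)$. The second claim follows from $-\frac{d}{du}\frac{e^{-u}}{u(u+1)}\ge\frac{e^{-u}}{u^2}$.

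\subsection*{Proofs of the Results}

\begin{proof}[Proof of Proposition \ref{prop:dep}]
\emph{Step 1: inequality \eqref{eq:share}.} For $\re z>0$, define the outer function
\[
k_p(z)=\exp\left\{-\frac1\pi\int_0^\infty\frac{z\log\big(p+(1-p)\ell(s)\big)}{z^2+s^2}\,ds\right\}.
\]
By the Poisson formula it is bounded, with $|k_p(is)|^2=1/(p+(1-p)\ell(s))$ almost everywhere. Also $k_p(x)>0$ for $x>0$, and $x^{-1}\log k_p(x)\uparrow B(p)$ as $x\downarrow0$. Let $M=\max_jU_j$ and
\[
H(z)=E\sum_jp_jk_{p_j}(z)\,e^{z(U_j-M)}.
\]
This function is bounded and analytic because $U_j\le M$. On the imaginary axis the common factor $e^{-isM}$ has modulus one. With $y_j=p_j|k_{p_j}(is)|$, the hypothesis and the Cauchy--Schwarz inequality give
\begin{align*}
|H(is)|^2&\le E\Big|\sum_jp_jk_{p_j}(is)e^{isU_j}\Big|^2\le(1-\ell)\sum_jy_j^2+\ell\Big(\sum_jy_j\Big)^2\\
&\le\sum_jp_j|k_{p_j}(is)|^2\,[p_j(1-\ell)+\ell]=1 .
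\end{align*}
By \eqref{eq:poisson} and Jensen's inequality, for $x>0$,
\[
0\ge\log H(x)\ge\sum_jp_j\big[\log k_{p_j}(x)+x(v_j-EM)\big].
\]
Divide by $x$ and let $x\downarrow0$.

\emph{Step 2: a bound for $B$.} Put $\Lambda=1+\log(1/p)$. We claim that
\begin{equation}\label{eq:B}
B(p)\ge\log\Lambda+\gamma-\log\pi .
\end{equation}
If $\Lambda\le1.76$, the right side is negative and $B(p)\ge0$. Let $\Lambda>1.76$. By the substitution $u=\pi s$ and \eqref{eq:ident}, the left side minus the right side is
\[
\int_0^\infty\frac{(u-\Lambda)_+-\log\big(1+p(e^{A(u)}-1)\big)}{u^2}\,du .
\]
For $u\ge\Lambda$ the numerator is at least $-\log(e^{\Lambda-u}+e/(2u))$, since $pe^\Lambda=e$ and $e^{A(u)}\le e^u/(2u)$. Apply Jensen's inequality with the probability measure $\Lambda u^{-2}du$ on $[\Lambda,\infty)$. This range contributes at least
\[
-\frac1\Lambda\log\Big(\frac1{\Lambda+1}+\frac e{4\Lambda}\Big)>\frac{\log(4/3)}\Lambda>\frac{0.287}{\Lambda}.
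\]
With $q_k=e^{-\Lambda}\Lambda^k/k!$, the range $u\le\Lambda$ subtracts at most
\[
p\int_0^\Lambda\frac{\sinh u-u}{u^3}\,du=\frac e\Lambda\sum_{k\ge1}\frac{q_{2k}}{4k^2-1}\le\frac e\Lambda\Big(\frac1{15}\cdot\frac12+\frac4{15}\cdot2e^{-2}\Big)<\frac{0.287}\Lambda .
\]
Here we used $\sum_{k\ge1}q_{2k}\le1/2$ and $q_2\le2e^{-2}$. This proves \eqref{eq:B}.

\emph{Step 3.} Let $p_j$ be the SEVI choice probabilities at $v$. Split the SEVI surplus according to the alternative chosen. By \eqref{eq:mS}, \eqref{eq:B} and \eqref{eq:share},
\[
\WS(v)\le\sum_jp_j[v_j+m_S(p_j)]\le\sum_jp_j[v_j+B(p_j)]+\log\pi\le EM+\log\pi,
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ind}]
Note that $0.4515<c<0.4516$ and $\gamma-c<0.126$.

\emph{Step 1: two bounds valid throughout $\cL$.} We show that
\begin{equation}\label{eq:L2}
m_X(\delta)\ge\tfrac{16}9(1-\delta)\ \text{ for all }\delta,\qquad
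m_X(\delta)<\tfrac{16}9(1-\delta)+c\ \text{ for }\delta\ge0.53 .
\end{equation}
Fix $t$, put $b=\frac{16}3(1-\delta)$, and let $h(x)=\big(b-(t-x)_+-\frac{1-\delta}\delta(x-t)_+\big)_+$. Then $\int h^2=b^3/(3(1-\delta))=16b^2/9$. Since $E(t-X)_+=t+\Pi_X(t)$ and $\int f^2=1/4$,
\[
b-t-\Pi_X(t)/\delta\le Eh(X)\le\|f\|_2\|h\|_2=2b/3 .
\]
The first bound follows from \eqref{eq:dual}. For the second, $\delta m_X(\delta)$ is the covariance of $X$ with an indicator of mean $\delta$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give
\[
m_X(\delta)\le\sqrt{\frac{\pi^2(1-\delta)}{6\delta}}\le\frac{16}9(1-\delta)+\frac{3\pi^2}{128\delta},
\]
and the last term is below $0.44$ when $\delta\ge0.53$.

\emph{Step 2: the upper bound.} By \eqref{eq:dual} it suffices to prove $m_X\le m_G+c$. For $\delta\ge0.53$ this follows from \eqref{eq:L2}, applied to $X$ and to $G$. Let $\delta<0.53$. Restrict the expectation in \eqref{eq:logistic} to the event that $X$ is in its top $\delta$ fraction and $-X'$ is in its top $9/16$ fraction. Since $m_{-X}(9/16)\ge7/9$,
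\[
\log(1+e^{-t})\ge\tfrac{9\delta}{16}\big[m_X(\delta)+\tfrac79-t\big].
\]
Taking $t=m_X(\delta)-2/9$ and using $e^y-1\ge ye^{y/2}$ for $y\ge0$, we get
\[
m_X(\delta)\le\log(1/\delta)+\tfrac29+\log\tfrac{16}9-\tfrac9{32}\delta .
\]
Next, let $\chi(u)=-u^{-1}\log(1-u)=\int_0^1(1-uy)^{-1}dy$. This is log-convex, as a mixture of log-convex functions. Integrating the quantile function of $G$ gives
\[
m_G(\delta)=\log(1/\delta)+1-\gamma-\int_0^1\log\chi(\delta u)\,du .
\]
The last integral is convex in $\delta$. It equals $0$ at $\delta=0$, and it equals $1-\gamma$ at $\delta=1$ because $EG=0$. Thus $m_G(\delta)\ge\log(1/\delta)+(1-\gamma)(1-\delta)$, and
\[
m_X(\delta)-m_G(\delta)\le0.3749+0.1416\,\delta<0.45<c .
\]

\emph{Step 3: the lower bound at moderate levels.} Let $L>0$ and $d=E_1(L)$. We prove that
\begin{equation}\label{eq:implies}
\Pi_X(t)\le d\quad\Longrightarrow\quad t>\gamma+\log L-c .
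\end{equation}
Taking $L=e^{t+c-\gamma}$ then gives $\Pi_X(t)>E_1(L)=\Pi_{S-c}(t)$, as required.

Suppose first that $L\le4$, and put $\delta=e^{-L}$. We claim that $m_S(\delta)<\frac{16}9(1-\delta)+c$. For $\delta\ge0.53$ this is \eqref{eq:L2}. Otherwise, by \eqref{eq:mS}, it suffices that $\frac{16}9(1-e^{-L})-\log(1+L)>0.126$ on $[\log(1/0.53),4]$. The derivative of this function changes sign once, from positive to negative, and its values at the endpoints exceed $0.34$ and $0.135$. This proves the claim. If $\Pi_X(t)\le d$, then
\[
t+e^Ld\ge m_X(\delta)\ge\tfrac{16}9(1-\delta)>m_S(\delta)-c=\gamma+\log L+e^Ld-c,
\]
which is \eqref{eq:implies}.

\emph{Step 4: the lower bound in the tail.} Let $L>4$ and $\Pi_X(t)\le d$. The function $H(z)=Ee^{-z(t-X)_+}$ is bounded by one on $\re z\ge0$. By Jensen's inequality, $\log H(x)\ge-x(t+d)$ for $x>0$. Also
\[
|H(is)|=|Ee^{is\min(X,t)}|\le\min\{1,\sqrt{\ell(s)}+d|s|\}.
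\]
Put $u=\pi s/2$, $a(u)=A(2u)/2$ and $\tilde d=2d/\pi$. Divide \eqref{eq:poisson} by $x$ and let $x\downarrow0$. Monotone convergence gives
\[
t+d\ge\int_0^\infty\frac{[-\log(e^{-a}+\tilde du)]_+}{u^2}\,du=\int_0^\infty\frac{a-\min\{a,\log(1+\tilde due^a)\}}{u^2}\,du .
\]
By \eqref{eq:ident} with $\Lambda=2L$, we have $\int_0^\infty[a-(u-L)_+]u^{-2}du=\gamma+\log L-c$. Therefore
\[
t-(\gamma+\log L-c)\ge-d+\int_0^\infty\frac{(u-L)_+-\min\{a,\log(1+\tilde due^a)\}}{u^2}\,du .
\]
We bound the terms using $a\le u^2/3$, $e^a\le e^u/(2\sqrt u)$ and $\tilde d\le2e^{-L}/(\pi L)$.

On $[L,\infty)$ the numerator is at least $-\log\big(e^{L-u}+\sqrt u/(\pi L)\big)$. By Jensen's inequality with the measure $Lu^{-2}du$, this range contributes at least
\[
-\frac1L\log\Big(\frac1{L+1}+\frac2{\pi\sqrt L}\Big)>\frac{0.65}L .
\]
The range $[1,L]$ subtracts at most $\int_1^L\tilde d\,e^au^{-1}du\le\tilde d\,e^L/2<0.32/L$. On $[0,1]$ the minimum is at most $(a\,\tilde d\,ue^a)^{1/2}$, so this range subtracts at most $2(\tilde d\,e^{1/3}/3)^{1/2}<0.30/L$. Finally, $d<0.02/L$. Since $0.65>0.32+0.30+0.02$, \eqref{eq:implies} follows.
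\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:div}]
If $\alpha_k\to\alpha$ pointwise, then $F_{\alpha_k}\to F_\alpha$ weakly by \eqref{eq:LK}. All these laws have the same mean and variance, so $W^{F_{\alpha_k}}(v)\to W^{F_\alpha}(v)$ by uniform integrability.

Suppose first that $\alpha'=\alpha$ near zero. Then $\mu(dx)=(\alpha'-\alpha)(x)n(x)dx$ is a finite measure with finite mean. Let $\check\mu$ be its reflection, and let $\alpha_t=\alpha+t(\alpha'-\alpha)$ for $t\in[0,1]$. By \eqref{eq:LK}, $F_{\alpha_t}$ is the translate by $-2t\int x\,\mu(dx)$ of
\[
F_\alpha*\sum_{k\ge0}\frac{t^k(\mu-\check\mu)^{*k}}{k!}.
\]
The series converges in the total variation norm with weight $1+|x|$, so we may differentiate its $J$-fold product term by term. With $U=v+\varepsilon$ and $\varepsilon_j$ iid $F_{\alpha_t}$, identity \eqref{eq:flip} gives
\[
\frac d{dt}W^{F_{\alpha_t}}(v)=\int E\sum_{r=3}^J\big(x-U_{(1)}+U_{(r)}\big)_+\,\mu(dx).
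\]
This is positive if $\mu\ne0$, since the density of $U$ is positive almost everywhere. In general, apply this to the successive terms of the sequence $\alpha+(\alpha'-\alpha)1\{x>1/k\}$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Write $\hat g(s)=\int e^{isx}g(x)dx$. For $m\ge0$ on $(0,\infty)$ with $\int x^2m<\infty$, let $D[m]$ be the mean-zero law with characteristic function $e^{\psi_m}$, where
\[
\psi_m(s)=\int_0^\infty(e^{-isx}-1+isx)\,m(x)\,dx .
\]
Thus SEVI is $D[n]$. Fix $\theta\in(0,1)$ and $\xi>1$, and put $L=\log J$. Constants $C$ and the $O(\cdot)$ terms may depend on $\theta$ and $\xi$, but not on $J$ or on the parameters $N\ge1$ and $\eta$ below.

Let $b=1/\log(1/\theta)$ and $w(x)=\theta e^{-bx^2/2}$, so that $w(x)\le\sqrt\theta e^{-x}$. For $0<\eta\le\eta_0:=(1-\sqrt\theta)/2$, define
\[
n_1(x)=\frac{w(x)}{x^2},\qquad n_2(x)=(1-\theta\cos Nx)\,n_1(x),\qquad n_3(x)=2\eta e^{-2x}.
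\]
Since $n(x)\ge e^{-x}/x^2\ge e^{-2x}$, we have $n-n_1-n_3\ge0$. The laws $D[n_1]$ and $D[n_2]$ have variances at most $2\int_0^\infty w$. By Step 1 their characteristic functions are integrable, so they have densities $f_1$ and $f_2$.

\emph{Step 1: two small corrections.} Consider the entire functions
\begin{gather*}
a(z)=\int_0^\infty(1-\cos zx)\,n_1\,dx,\\
d(z)=\theta\int_0^\infty(1-\cos zx)\cos(Nx)\,n_1\,dx=\theta\Big[\frac{a(N+z)+a(N-z)}2-a(N)\Big].
\end{gather*}
On the real line, $\re\psi_{n_1}=-a$ and $\re\psi_{n_2}=-a+d$. We have $a''(z)=\theta\sqrt{\pi/(2b)}\,e^{-z^2/(2b)}$, and $a,a',d,d'$ all vanish at zero. Integrating twice shows that, uniformly for $z=s+iy$ with $|y|\le3$,
\begin{gather*}
a(z)=\tfrac{\pi\theta}2|s|+O(1),\qquad d(z)=\tfrac{\pi\theta^2}2(|s|-N)_++O(1),\\
|d(z)|\le Ce^{-4(N-|s|)}\quad\text{if }|s|\le N .
\end{gather*}
In the same strip, since $e^{yx}\ge1-3x$,
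\begin{align*}
\re\psi_{n_2}(z)&=\int_0^\infty(e^{yx}-1-yx)\,n_2\,dx-\int_0^\infty e^{yx}(1-\cos sx)\,n_2\,dx\\
&\le-a(s)+d(s)+C\log(2+|s|).
\end{align*}
Define the entire functions
\[
\hat r=e^{\psi_{n_2}}(e^{-d}-1),\qquad R=e^{-2a}(e^{2d}-1),\qquad\hat g(z)=i(16+z^2)R(z)/z .
\]
Treating $|s|\le N$ and $|s|>N$ separately, we find that $e^{\pi\theta N/2}|\hat r(z)|$ and $e^{\pi\theta N}|\hat g(z)|$ are both at most $C(2+|s|)^Ce^{-||s|-N|/C}$ in the strip. Move the line of Fourier inversion to $\im z=\pm3$. The inverse transforms $r$ and $g$ are real and satisfy
\[
|r(x)|\le\tau_1e^{-3|x|},\quad|g(x)|\le\tau_2e^{-3|x|},\qquad\tau_1=CN^Ce^{-\pi\theta N/2},\quad\tau_2=CN^Ce^{-\pi\theta N}.
\]
Since $d$ has a double zero at the origin, $\int r=\int xr=\int g=0$.

\emph{Step 2: a device for positivity.} Let $Q$ be the symmetric compound Poisson law with L\'evy density $\eta e^{-2|x|}$. Then $\hat Q=|e^{\psi_{n_3}}|$ on $\R$. Moreover $Q=e^{-\eta}(\delta_0+\rho\,dx)$, where $\rho=\sum_{k\ge1}(\eta e^{-2|\cdot|})^{*k}/k!$ satisfies
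\[
\rho(x)\ge\eta e^{-2|x|},\qquad e^{-2|y|}\rho(x)\le\rho(x-y)\le e^{2|y|}\rho(x).
\]
If $|h(x)|\le\tau e^{-3|x|}$, then $e^\eta|h*Q|\le(\tau/\eta+2\tau)\rho$. On the other hand, the variance bound gives $e^\eta f_i*Q\ge\rho\int f_i(y)e^{-2|y|}dy\ge\rho/C$. Hence there is a constant $C_0$ such that
\begin{equation}\label{eq:dom}
|h(x)|\le\tau e^{-3|x|}\quad\Longrightarrow\quad|h*Q|\le(C_0\tau/\eta)\,f_i*Q,\qquad i=1,2 .
\end{equation}

\emph{Step 3: the main term.} The logarithm of the moment generating function of $D[n-n_1+n_2]$ is
\[
K(\lambda)=\log\Gamma(1+\lambda)+\gamma\lambda-\theta I(\lambda),\qquad I(\lambda)=\int_0^\infty(e^{-\lambda x}-1+\lambda x)\cos(Nx)\,n_1\,dx .
\]
Since $w(0)=\theta$ and $w'(0)=0$, two integrations by parts give, uniformly in $\lambda\ge0$,
\[
I''(\lambda)=\re\int_0^\infty e^{-(\lambda+iN)x}w(x)\,dx=\frac{\theta\lambda}{\lambda^2+N^2}+O(N^{-2}).
\]
Also $I(0)=I'(0)=0$. From now on let $\lambda=\xi N$. As $N\to\infty$,
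\[
\frac{I(\lambda)}\lambda=\theta\Big[\frac12\log(1+\xi^2)-1+\frac{\arctan\xi}\xi\Big]+o(1)\ge\theta(\log\xi-1)+o(1).
\]
Stirling's formula now gives
\begin{equation}\label{eq:tJ}
t_J:=\frac{K(\lambda)+L}\lambda\le\log N+\gamma+(1-\theta^2)(\log\xi-1)+\frac L{\xi N}+o(1).
\end{equation}

\emph{Step 4: independent components.} Take $N=2L/(\pi\theta^2)$, so that $J\tau_1\to0$. Take $\eta=C_0\tau_1$, which is at most $\eta_0$ for large $J$. By \eqref{eq:dom}, $(f_2+r)*Q$ is nonnegative. It is therefore a probability density with mean zero, and its transform has modulus $e^{-a}\hat Q$. Let $Z$ have this density, and let $Y\sim D[n-n_1-n_3]$ be independent of $Z$. The characteristic function of $X=Y+Z$ has the same modulus as that of $D[n]$, so $X\in\cL$.

The density of $Z$ is at most $f_2+h$, where $h=|r|+(f_2+|r|)*\rho$ satisfies $\int(1+|x|)h\le C\tau_1$. The convolution of $f_2$ with the law of $Y$ is $D[n-n_1+n_2-n_3]$, whose moment generating function is at most $e^K$. Since $t_J\ge0$ and $E|Y|\le C$,
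\[
\Pi_X(t_J)\le\lambda^{-1}e^{K(\lambda)-\lambda t_J}+\int(E|Y|+|x|)\,h(x)\,dx\le\frac1{\lambda J}+C\tau_1=o(1/J).
\]
The surplus at $0_J$ is thus at most $t_J+J\Pi_X(t_J)=t_J+o(1)$. By \eqref{eq:tJ},
\[
\limsup_{J\to\infty}\big[\inf\cW_{\mathrm{ind}}(0_J)-\log L\big]\le\gamma-\log\frac{\pi\theta^2}2+(1-\theta^2)(\log\xi-1)+\frac{\pi\theta^2}{2\xi}.
\]
Let $\theta\uparrow1$ and then $\xi\to\infty$.

\emph{Step 5: dependent components.} We may assume that $J$ is even, since deleting an alternative preserves binary logit and does not raise the surplus. Take $N=L/(\pi\theta^2)$, $\eta=\eta_0$, $\omega=L^{-2}$ and $\Lambda=(1-\omega)(J-1)/\omega$. Then $\Lambda\tau_2\to0$. Let $g_0(x)=\frac12\operatorname{sgn}(x)e^{-4|x|}$, so that $\hat g_0(s)=is/(16+s^2)$ and $\hat g_0\overline{\hat g}=R$ on $\R$. By \eqref{eq:dom}, for large $J$ the function
\begin{equation}\label{eq:pair}
(f_1*Q)(x)\,(f_1*Q)(y)-\Lambda\,(g_0*Q)(x)\,(g*Q)(y)
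\end{equation}
is nonnegative. It is a bivariate density with both marginals equal to $f_1*Q$. The difference of its two coordinates has characteristic function $\hat Q^2(e^{-2a}-\Lambda R)$, which is even.

Draw $(Z_1,\dots,Z_J)$ from one of two regimes. With probability $1-\omega$, draw the coordinates iid from $D[n_2+n_3]$. With probability $\omega$, choose a uniformly random perfect matching of the alternatives, and draw the matched pairs independently from \eqref{eq:pair}. A given pair is matched with probability $1/(J-1)$. For $j\ne k$, the characteristic function of $Z_j-Z_k$ is therefore
\[
(1-\omega)\hat Q^2(e^{-2a}+R)+\omega\hat Q^2\Big(e^{-2a}-\frac{\Lambda R}{J-1}\Big)=\hat Q^2e^{-2a}.
\]
Put $\varepsilon_j=Y_j+Z_j$, where the $Y_j$ are iid $D[n-n_1-n_3]$ and independent of everything else. Each $\varepsilon_j$ has mean zero, and each difference has characteristic function $\ell$.

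In the first regime the $\varepsilon_j$ are iid $D[n-n_1+n_2]$, so their expected maximum is at most $\lambda^{-1}\log(Je^{K(\lambda)})=t_J$. In the second regime each marginal is in $\cL$, so by \eqref{eq:logistic} the expected maximum is at most $L+Je^{-L}=L+1$. Hence $W(0_J)\le t_J+o(1)$. Apply \eqref{eq:tJ}, and again let $\theta\uparrow1$ and then $\xi\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the class $\mathrm{div}$, Proposition \ref{prop:div} gives both bounds and the cases of equality. As $\alpha$ runs through the constants in $[0,1]$, the surplus moves continuously from $\WS(v)$ to $\WL(v)$. This proves the first inclusion for all three classes.

For the class $\mathrm{ind}$, condition on all components except $\varepsilon_j$, and let $M_{-j}$ be the largest of the other utilities. The conditional surplus is $M_{-j}+\Pi_{\varepsilon_j}(M_{-j}-v_j)$. By Proposition \ref{prop:ind}, replacing $\varepsilon_j$ by an independent copy of $S-c_{\mathrm{ind}}$ cannot raise it, and replacing $\varepsilon_j$ by a copy of $G+c_{\mathrm{ind}}$ cannot lower it. Replace the components one at a time.

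For the class $\mathrm{all}$, the lower bound is Proposition \ref{prop:dep}. For the upper bound, let $t=\WL(v)\ge v_1$. Then
\[
\max_jU_j\le\varepsilon_1+t+\sum_{j\ge2}(v_j+\varepsilon_j-\varepsilon_1-t)_+ .
\]
The differences are logistic, so $W(v)\le t+\sum_{j\ge2}e^{v_j-t}\le t+1<t+\log\pi$.

Finally, \eqref{eq:sharp} follows from the lower bounds, Proposition \ref{prop:sharp} and \eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $X\sim F$.

\emph{Step 1: the tail has a limiting rate.} The variables $X$ and $S$ have mean zero and exponentially bounded tails. Hence $\Pi_X-\Pi_S$ is integrable, with Fourier transform $-(\varphi_X-\varphi_S)/s^2$. This transform is bounded near zero and is $O(|s|^{-3/2}e^{-\pi|s|/2})$ at infinity. By Fourier inversion, $\Pi_X-\Pi_S$ extends to a bounded analytic function on $|\im t|<\pi/2$. Also,
\[
\Pi_S(\log z)=\int_1^\infty\exp(-e^{-\gamma}zy)\,\frac{dy}y
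\]
is bounded and analytic on $\re z>1$. So $H(z)=\Pi_X(\log(1+z))$ is bounded, analytic and not identically zero on $\re z>0$.

Apply the Ahlfors--Heins theorem to $H$. For each $\epsilon>0$ and all large $r$, both $[r/(1+\epsilon),r]$ and $[r,(1+\epsilon)r]$ contain points outside the exceptional set. Since $H$ is nonnegative and nonincreasing on $(0,\infty)$, the exceptional set can be dropped. Thus
\[
-e^{-t}\log\Pi_X(t)\to\kappa\in[0,\infty)\qquad\text{as }t\to\infty .
\]
For $t\ge0$, $h>0$ and $q>1$, the Markov and H\"older inequalities give
\[
h\Pr(X>t+h)\le\Pi_X(t)\le\|X\|_q\Pr(X>t)^{1-1/q}.
\]
Letting $h\downarrow0$ and $q\to\infty$ after $t\to\infty$ shows that $-e^{-t}\log\Pr(X>t)\to\kappa$ as well.

\emph{Step 2: the surplus.} For $\kappa'>0$, put $t=\log\log J-\log\kappa'$. Then
\[
t-(|t|+E|X|)\Pr(X\le t)^{J-1}\ \le\ W^F(0_J)\ \le\ t+J\,\Pi_X(t).
\]
Both $\Pr(X>t)$ and $\Pi_X(t)$ equal $J^{-\kappa/\kappa'+o(1)}$. So the left side is $t-o(1)$ if $\kappa'>\kappa$, and the right side is $t+o(1)$ if $\kappa'<\kappa$. It follows that $W^F(0_J)-\log\log J\to-\log\kappa$. For SEVI, $\kappa=e^{-\gamma}$, which also verifies \eqref{eq:rates}. Hence $\Delta(F)=-\log\kappa-\gamma$, with $\Delta(F)=\infty$ if $\kappa=0$.

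\emph{Step 3: the largest rate.} Suppose $\kappa>0$, and let $0<\kappa'<\kappa$. Then $\Pr(e^X>y)\le Ce^{-\kappa'y}$ for all $y>0$, so $Ee^{xX}\le C\,\Gamma(1+x)(\kappa')^{-x}$ for $x\ge0$. The function
\[
R_{\kappa'}(z)=\frac{(\kappa')^z\,Ee^{zX}}{\Gamma(1+z)}
\]
is analytic on $\re z>-1$. It has modulus one on the imaginary axis, because $X\in\cL$. For $x\ge0$,
\[
\frac{\Gamma(1+x)^2}{|\Gamma(1+x+iy)|^2}=\prod_{k\ge1}\Big(1+\frac{y^2}{(k+x)^2}\Big)\le\frac{\sinh\pi y}{\pi y}\le e^{\pi|y|},
\]
and so $|R_{\kappa'}(x+iy)|\le Ce^{\pi|y|/2}$. The Phragm\'en--Lindel\"of principle, applied in each of the two quadrants, shows that $R_{\kappa'}$ is bounded on $\re z\ge0$. It is therefore bounded there by one. Letting $\kappa'\uparrow\kappa$ gives $|R_\kappa|\le1$ on $\re z\ge0$.

Now $R_\kappa(0)=1$ and $R_\kappa'(0)=\log\kappa+\gamma=-\Delta(F)$. Hence $\Delta(F)\ge0$. Suppose that $\Delta(F)=0$ and $R_\kappa$ is not constant. Then $R_\kappa(z)=1+bz^k+O(z^{k+1})$ with $b\ne0$ and $k\ge2$. Some ray in the open right half-plane has $\re(bz^k)>0$, which contradicts $|R_\kappa|\le1$. So $\Delta(F)=0$ forces $Ee^{zX}=e^{\gamma z}\Gamma(1+z)$, and $X$ has the law of $S$. The converse is immediate.
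\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:major}]
Suppose first that $\sigma$ and $\sigma'$ differ only at $k$. Put $b=1/k$, and let $Z$ be the sum of the remaining terms of the series. Let $H$ and $h$ be the CDF and density of $Z+b(T-T')$, where $T$ and $T'$ are standard exponentials, independent of each other and of $Z$.

Log-concavity is preserved by convolution and by weak limits, so $h$ is log-concave. It is real-analytic, because its Fourier transform decays exponentially. As a convolution with a Laplace density, it is positive and satisfies $|h'|\le h/b$. Thus $\psi=h'/h$ is bounded, analytic, nonincreasing and not constant, and so it is strictly decreasing.

Integration by parts shows that $Z+bT$ has CDF $H-bh$ and that $Z-bT$ has CDF $H+bh$. Write $H_j,h_j,\psi_j$ for the values at $y-v_j$, and set $w_I=\prod_{j\in I}h_j\prod_{j\notin I}H_j$ for $I\subseteq\{1,\dots,J\}$. The surplus functions of the two models then satisfy
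\[
W^{\sigma'}(v)-W^{\sigma}(v)=\int\Big[\prod_j(H_j+bh_j)-\prod_j(H_j-bh_j)\Big]dy-2b=2\sum_{\substack{3\le m\le J\\ m\text{ odd}}}b^mD_m(v),
\]
where $D_m=\sum_{|I|=m}\int w_I\,dy$ and we used $D_1=1$. Choice probabilities are the partial derivatives of the surplus. It therefore suffices to show that $\sum_{j\le q}\partial D_m/\partial v_j\le0$.

Let $\chi_j=1\{j\le q\}$, and let $\bar\chi_I$ be the average of $\chi_j$ over $I$. Differentiate under the integral and use $\bar\chi_I\int(dw_I/dy)\,dy=0$. This gives
\[
\sum_{j\le q}\frac{\partial D_m}{\partial v_j}=-\sum_{|I|=m}\int\Big[w_I\sum_{j\in I}(\chi_j-\bar\chi_I)\psi_j+\sum_{j\notin I}(\chi_j-\bar\chi_I)\,w_{I\cup\{j\}}\Big]dy .
\]
The second group of terms cancels, because for $|K|=m+1$ the coefficient of $w_K$ is $\sum_{j\in K}(\chi_j-\bar\chi_{K\setminus\{j\}})=0$. In the first group,
\[
\sum_{j\in I}(\chi_j-\bar\chi_I)\psi_j=\frac1m\sum_{\substack{i,j\in I\\ i\le q<j}}(\psi_i-\psi_j)\ge0,
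\]
since $v_i\ge v_j$ and $\psi$ is decreasing. If $v_1>v_J$, this sum is positive for any three-element set $I$ containing $1$ and $J$. This proves the theorem for one change of sign.

In general, change the signs one at a time. The resulting variables converge in $L^2$ to $X^{\sigma'}$. Since that law is continuous, the choice probabilities converge too. The sums of the top $q$ shares are monotone along the sequence, so one strict step makes the final inequality strict.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Ackerberg, D. A. and Rysman, M. (2005). Unobserved product differentiation in discrete-choice models: estimating price elasticities and welfare effects. \emph{RAND Journal of Economics}, 36:771--788.

Ahlfors, L. and Heins, M. (1949). Questions of regularity connected with the Phragm\'en--Lindel\"of principle. \emph{Annals of Mathematics}, 50:341--346.

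Anderson, S. P. and de Palma, A. (1999). Reverse discrete choice models. \emph{Regional Science and Urban Economics}, 29:745--764.

Berman, S. M. (1984). Unboundedness of sample functions of stochastic processes with arbitrary parameter sets, with applications to linear and $l_p$-valued parameters. \emph{Osaka Journal of Mathematics}, 21:133--147.

Berry, S. and Pakes, A. (2007). The pure characteristics demand model. \emph{International Economic Review}, 48:1193--1225.

Carson, R. T., Sun, D. H., and Sun, Y. (2024). Random utility models with skewed random components: the smallest versus largest extreme value distribution. arXiv:2405.08222.

Christensen, T. and Connault, B. (2023). Counterfactual sensitivity and robustness. \emph{Econometrica}, 91:263--298.

Garnett, J. B. (1981). \emph{Bounded Analytic Functions}. Academic Press.

Kontorovich, A. (2023). Decoupling maximal inequalities. arXiv:2302.14150.

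Lai, T. L. and Robbins, H. (1976). Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73:286--288.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lindner, A., Pan, L., and Sato, K. (2018). On quasi-infinitely divisible distributions. \emph{Transactions of the American Mathematical Society}, 370:8483--8520.

Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.

McFadden, D. (1973). Conditional logit analysis of qualitative choice behavior. In Zarembka, P., editor, \emph{Frontiers in Econometrics}. Academic Press.

Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability}, 16:671--677.

Misra, S. (2005). Generalized reverse discrete choice models. \emph{Quantitative Marketing and Economics}, 3:175--200.

M\"uller, D., Melo, E., and Schlotter, R. (2023). A distributionally robust random utility model. arXiv:2303.05888.

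Natarajan, K., Song, M., and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. \emph{Management Science}, 55:453--469.

Petrin, A. (2002). Quantifying the benefits of new products: the case of the minivan. \emph{Journal of Political Economy}, 110:705--729.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Scheid, A., Wan, J., Aridor, G., Kallus, N., and Bibaut, A. (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15:109--144.
\par\endgroup

\end{document}
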